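# How Many Observations Does a Platform Need in Order to Price? Sharp Thresholds in Large Two-Sided Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the two-sided market of Hoshino and Pancs (2026), a platform estimates every pair-specific network effect and then prices. We determine how many equilibrium observations pricing itself requires. Each side has $n$ agents, mistakes are logistic with known scale $\sigma$, network effects are at most $w/n$ in absolute value, and standalone values are bounded by a constant $B\ge\sigma$. The platform may experiment adaptively with arbitrary access and interaction prices. A number of observations independent of $n$ guarantees any per-agent welfare loss above $\min\{w/4,\sigma\}$, whereas any positive loss below this level takes $\Theta(\log n)$ observations. For revenue, a bounded number suffices at every fixed accuracy if and only if $w\le 27\sigma/8$. When $w/\sigma$ and $B/\sigma$ exceed an absolute constant, the critical revenue loss is an explicit multiple of $\sigma$, about $0.022\sigma$ per agent. Below these critical losses, nonadaptive data must contain $\Omega(n)$ observations.

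**Keywords:** two-sided markets, price experiments, restricted Boltzmann machines, lower bounds

**JEL Classification Numbers:** C44, D42, D85

## 1 Introduction

Hoshino and Pancs (2026), henceforth HP, study a platform on which every pair of agents from opposite sides has its own benefit from interacting. Noisy best responses make the participation profile a draw from a restricted Boltzmann machine. The platform watches repeated draws at zero prices, estimates all parameters, and then prices. With the parameters known, HP exhibit prices that attain and extract the first-best welfare as the noise vanishes.

This plan is expensive in data. Suppose that each side has $n$ agents and that each network effect is at most $w/n$ in absolute value, so that payoffs stay bounded as the market grows. Estimating even one effect to a fixed relative precision then takes at least order $n^2$ observations (Remark 1). How far can this requirement be reduced if the platform wants only good prices, and may experiment to find them?

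The answer depends discontinuously on the loss $\varepsilon$ per agent that the platform tolerates. The table reports it for noise of scale $\sigma$ and standalone values bounded by $B\ge\sigma$. The constant $\rho\approx0.022$ is defined in Section 3.

| Objective | $O(1)$ observations | $\Theta(\log n)$ observations |
|---|---|---|
| Welfare | $\varepsilon>\min\{w/4,\sigma\}$ | $0<\varepsilon<\min\{w/4,\sigma\}$ |
| Revenue, $w\le27\sigma/8$ | every $\varepsilon>0$ | never needed |
| Revenue, $w>27\sigma/8$ | $\varepsilon>\rho\sigma$ | every small enough $\varepsilon>0$ |
| Revenue, $w/\sigma$ and $B/\sigma$ large enough | $\varepsilon>\rho\sigma$ | $0<\varepsilon<\rho\sigma$ |

Wherever the table shows $\Theta(\log n)$, data collected at prices fixed in advance, such as HP's zero prices, must contain $\Omega(n)$ observations.

The main contribution is the lower bound, together with its exact location. Pair-specific prices are a powerful instrument: they can couple agents as strongly as the platform likes, and the equilibrium may then reveal a pattern that the platform did not know to look for. We show that this power stops at $4\sigma$. Every pattern of network effects stronger than $4\sigma$ in spectral norm can be exposed with boundedly many observations. Some patterns of any smaller strength remain hidden for order $\log n$ observations under all prices.

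Hidden patterns are nevertheless valuable, because the platform counts each interaction twice while each agent counts it once. A revenue maximizer can begin to profit from a pattern at strength $27\sigma/8$. The gap between $27/8$ and $4$ produces the revenue threshold.

### Related Literature

Three strands of work are relevant.

The first concerns pricing with known network effects. Candogan, Bimpikis and Ozdaglar (2012) treat linear-quadratic networks. Du, Cooper and Wang (2016) treat logit demand and optimize over choice probabilities rather than prices, as we do. The order of our welfare threshold is implicit in HP's Proposition 4: charging half of each standalone value requires no knowledge of network effects and, by an entropy bound, loses at most $2\sigma\log2$ per agent. We find the exact constant, prove that it is a barrier, and obtain its counterpart for revenue.

The second concerns learning to intervene. Wager and Xu (2021) optimize a platform's payments through local experiments in a large market. Galeotti, Golub, Goyal, Talamàs and Tamuz (2024) base interventions on the large eigenvalues of a noisily observed demand matrix. Bracale and Michailidis (2026) study online pricing in consumer networks. Gleich, Laber and Volfovsky (2026) and Wang, Bastani, Bastani and Ren (2026) prove regret lower bounds under network interference. To our knowledge, none of these papers identifies the accuracy at which the number of experiments must begin to grow with the market.

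The third is closest in technique. Simchowitz, El Alaoui and Recht (2017, 2018) show that finding a planted eigenvector takes order $\log n$ adaptive matrix–vector products. Kacham and Woodruff (2023) bound the number of rounds needed with general linear measurements. We borrow from this work, and from Price and Woodruff (2013), the idea of bounding new information in terms of information already acquired. In those models, the learner selects the direction to be measured. Here the equilibrium, which depends on the unknown parameters, helps select it. Their bounds therefore do not transfer, and indeed the obstruction disappears above $4\sigma$. Our hard markets are bipartite relatives of the Ising blockmodel of Berthet, Rigollet and Srivastava (2019). Other borrowed tools are credited where they appear.

## 2 The Model

There are $n$ agents on each side and $N\equiv2n$ in total. A participation profile is $x=(x_1,x_2)\in\{0,1\}^N$. Fix $\sigma>0$, $w>0$, and $B\ge\sigma$, all known to the platform. A **market** consists of network effects $W\in\mathbb R^{n\times n}$ and standalone values $b\in\mathbb R^N$ with

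$$|W_{ij}|\le w/n\qquad\text{and}\qquad|b_i|\le B.$$

The platform may charge any interaction prices $P\in\mathbb R^{n\times n}$ and access prices $p\in\mathbb R^N$. By HP's Proposition 1, the stochastic best-response equilibrium (sBRE) is

$$\mathbb P(x)\propto\exp\Big(\tfrac1\sigma\big[(b-p)^\top x+x_1^\top(W-P)x_2\big]\Big).\tag{1}$$

Expected welfare and expected revenue are

$$V_0(P,p)\equiv\mathbb E\big[b^\top x+2x_1^\top Wx_2\big]\qquad\text{and}\qquad V_1(P,p)\equiv\mathbb E\big[p^\top x+2x_1^\top Px_2\big].$$

The index $\tau\in\{0,1\}$ selects the objective.

A **policy** with $T$ observations chooses prices $T$ times and each time sees a fresh draw from (1). It then posts final prices. Every choice may depend on earlier observations and on private randomization. The policy is **nonadaptive** if only the final prices depend on the observations. Its **loss** in a market is

$$\frac1N\Big(\sup_{P,p}V_\tau(P,p)-\mathbb E\,V_\tau(\text{final prices})\Big).$$

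Let $T_\tau(n,\varepsilon)$ be the least $T$ for which some policy has loss at most $\varepsilon$ in every market. Asymptotic statements let $n\to\infty$ with everything else fixed.

### Discussion of the Model's Assumptions

The $1/n$ scaling is that of HP's Remark 1, although we do not restrict $w/\sigma$. Like HP, we treat observations as exact equilibrium draws. We count neither computation nor the time that the market takes to equilibrate. These conventions strengthen the lower bounds and qualify the upper bounds.

**Remark 1.** Take two markets that differ only in $W_{11}$, by $w/n$. At any prices, one equilibrium is an exponential tilt of the other by a binary statistic, so their Kullback–Leibler (KL) divergence is at most $w^2/(8\sigma^2n^2)$. By the chain rule and Pinsker's inequality, telling the markets apart with probability $2/3$ takes $\Omega(n^2)$ observations, even adaptively.

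## 3 The Data Requirements of Pricing

### 3.1 Pricing for Welfare

**Proposition 1** (The Welfare Threshold)**.** *If $\varepsilon>\min\{w/4,\sigma\}$, then $T_0(n,\varepsilon)=O(1)$. If $0<\varepsilon<\min\{w/4,\sigma\}$, then $T_0(n,\varepsilon)=\Theta(\log n)$.*

### 3.2 Pricing for Revenue

Write $\operatorname{logit}m\equiv\log\frac m{1-m}$, and let $\ell$ be its inverse. An agent who participates with probability $m$ keeps the expected rent $\sigma f(m)$, where

$$f(m)\equiv m\operatorname{logit}m,\qquad f'(m)=\operatorname{logit}m+\frac1{1-m},\qquad f''(m)=\frac1{m(1-m)^2}\ge\frac{27}4.$$

The inequality binds at $m=1/3$. For a random variable $M$ with at most two values, both in $(0,1)$, define

$$R_\tau(a,M)\equiv a\operatorname{Var}M-\tau\big[\mathbb Ef(M)-f(\mathbb EM)\big]\qquad\text{and}\qquad\rho_\tau(a)\equiv\sup_MR_\tau(a,M).$$

The first term is the gain from sorting agents along a pattern of strength $a$. The second is the extra rent that sorting concedes. Let $\rho\equiv\rho_1(4)$.

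**Proposition 2** (The Revenue Thresholds)**.**

1. *If $w\le27\sigma/8$, then $T_1(n,\varepsilon)=O(1)$ for every $\varepsilon>0$.*
2. *If $w>27\sigma/8$, then $T_1(n,\varepsilon)=\Theta(\log n)$ for every small enough $\varepsilon>0$.*
3. *For every $w$, if $\varepsilon>\rho\sigma$, then $T_1(n,\varepsilon)=O(1)$.*
4. *There is an absolute constant $\kappa$ such that, if $w,B\ge\kappa\sigma$ and $0<\varepsilon<\rho\sigma$, then $T_1(n,\varepsilon)=\Theta(\log n)$.*

Numerically, $\rho\approx0.022$, the maximizing $M$ has values near $0.10$ and $0.61$, and $\kappa=4.4$ suffices. No proof uses these evaluations. We do not locate the critical revenue loss exactly for parameters outside parts 1 and 4, nor do we treat $\varepsilon$ equal to a critical loss.

**Proposition 3** (The Price of Not Adapting)**.** *In every case in which Proposition 1 or 2 asserts $\Theta(\log n)$, a nonadaptive policy needs $\Omega(n)$ observations.*

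### 3.3 From Prices to Participation Probabilities

From now on, money is measured in units that make $\sigma=1$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The **lift** of $W$ is

$$A\equiv\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}.$$

A lift $D$ is **$\alpha$-bounded** if its entries are at most $\alpha/n$ in absolute value. In that case $\|D\|\le\alpha$, $\|D\|_F^2\le2\alpha^2$, and each row has norm at most $\alpha/\sqrt n$. The spectrum of a lift is symmetric about zero.

Let $\tilde P$ be the lift of $P$. The agents' net gains from participating are $h\equiv b-p+(A-\tilde P)x$. Their participation probabilities, given the other side's actions, are $\pi\equiv\ell(h)$, with $\ell$ applied coordinatewise. For $m\in(0,1)^N$, define

$$F(m)\equiv b^\top m+m^\top Am-\tau\sum_if(m_i).$$

The next lemma is a mean-field approximation in the spirit of Basak and Mukherjee (2017). It holds uniformly over all prices, however large.

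**Lemma 1.** *At any prices,*

$$V_\tau=\mathbb E\Big[b^\top\pi+x^\top Ax-\tau\sum_if(\pi_i)\Big]\qquad\text{and}\qquad|V_\tau-\mathbb EF(\pi)|\le2w\sqrt N,\tag{2}$$

*and $\mathbb E\|D(x-\pi)\|\le\alpha$ for every $\alpha$-bounded $D$. For each $m\in(0,1)^N$, some prices yield $V_\tau=F(m)$.*

*Proof.* Given the other side's actions, agents on one side participate independently with probabilities $\pi_i$. Hence $\mathbb Ex_i=\mathbb E\pi_i$, and agent $i$'s expected payoff is $\mathbb E[x_ih_i]=\mathbb Ef(\pi_i)$. Revenue is welfare less these payoffs, which gives the identity in (2).

Each row of $D$ involves only one side, so conditional independence gives $\mathbb E\|D(x-\pi)\|^2\le\|D\|_F^2/4\le\alpha^2$. The inequality in (2) follows from $x^\top Ax-\pi^\top A\pi=(x+\pi)^\top A(x-\pi)$. Finally, the prices $P=W$ and $p=b-\operatorname{logit}m$ make all agents independent with means $m$. ∎

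We also record some properties of $\rho_\tau$. Because $\operatorname{Var}M$ has supremum $1/4$ and $f''\ge27/4$, for $a,\delta>0$ we have

$$0\le\rho_1(a)\le\rho_0(a)=\frac a4,\qquad\rho_\tau(a+\delta)\le\rho_\tau(a)+\frac\delta4,\qquad\rho_1(a)=0\ \text{ if }a\le\frac{27}8.\tag{3}$$

Let $g(t)\equiv\tau f(t)-at^2$, and let $\breve g$ be its convex envelope on $(0,1)$. Then $R_\tau(a,M)=g(\mathbb EM)-\mathbb Eg(M)$. Two-point mixtures generate the envelope in one dimension, so

$$\rho_\tau(a)=\sup_t\,[g(t)-\breve g(t)].\tag{4}$$

This is Aubin and Ekeland's (1976) measure of the nonconvexity of $g$.

## 4 What No Prices Can Reveal

The hard markets have known, identical standalone values and one hidden group on each side. Members like to meet members, nonmembers like to meet nonmembers, and mixed pairs dislike meeting.

**Proposition 4** (Hidden Groups)**.** *Let $M$ take values $m_-<m_+$ in $(0,1)$, the latter with probability $q\in(0,1)$, and let $m_0\equiv\mathbb EM$. Suppose that*

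$$0<\beta<4,\qquad\beta\max\Big\{\frac q{1-q},\frac{1-q}q\Big\}<w,\qquad\tau|f'(m_0)|\le B.$$

*There is a constant $C$ such that, for all large $n$, every policy with $T$ observations has loss at least $R_\tau(\beta,M)-C^{T+1}/n$ in some market. For nonadaptive policies, the bound is $R_\tau(\beta,M)-C(T+1)/n$.*

*Proof.* Let $j\equiv\lfloor qn\rfloor$. Draw $\theta=(U_1,U_2)$, where $U_1$ and $U_2$ are independent uniformly random $j$-subsets of the two sides. Define

$$u_i\equiv\frac{\mathbf 1\{i\in U_1\}-j/n}{\sqrt{q(1-q)}},$$

and define $v$ from $U_2$ in the same way. Set $W=\beta uv^\top/n$ and $b_i=\tau f'(m_0)$ for all $i$. For large $n$, this is a market. Write $H_\theta(x)\equiv x_1^\top Wx_2$. We bound the loss averaged over $\theta$.

*Step 1: A profile that carries little information has little interaction value.* Fix $x$ and reveal the members of $U_1$ one at a time, as in Serfling (1974). The $t$-th increment of the Doob martingale of $\sum_{i\in U_1}x_{1i}$ lies in an interval of length $(n-j)/(n-t)$, and

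$$\sum_{t=1}^j\frac{(n-j)^2}{(n-t)^2}\le1+\frac{j(n-j)}n.$$

By Hoeffding's lemma, $X\equiv u^\top x_1$ satisfies $\mathbb Ee^{tX}\le e^{t^2s^2/2}$ for all real $t$, where $s^2=n/4+O(1)$ does not depend on $x$. The same holds for the independent variable $Y\equiv v^\top x_2$. With $Z$ an independent standard normal and $|t|s^2<1$,

$$\mathbb Ee^{tXY}\le\mathbb Ee^{t^2s^2Y^2/2}=\mathbb Ee^{tsYZ}\le\mathbb Ee^{t^2s^4Z^2/2}=(1-t^2s^4)^{-1/2}.$$

Choose $\lambda>1$ with $\lambda\beta<4$, and take $t=\pm\lambda\beta/n$. We obtain a constant $K>0$ such that $\mathbb E_\theta e^{\pm\lambda H_\theta(x)}\le e^K$ for every $x$ and all large $n$.

Now let $y$ be any random profile, possibly correlated with $\theta$. The Donsker–Varadhan inequality states that $\mathbb E_\mu\psi\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^\psi$. Apply it to the joint law of $(\theta,y)$ and the product of its marginals. With $I$ denoting mutual information,

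$$\lambda\,|\mathbb EH_\theta(y)|\le I(\theta;y)+K.\tag{5}$$

*Step 2: Information grows at most geometrically.* Let the history $\mathcal H_t$ comprise the policy's random seed and its first $t$ observations. Put $I_t\equiv I(\theta;\mathcal H_t)$, so that $I_0=0$. The history determines the next prices. At these prices, let $\mu_\theta$ be the true equilibrium, and let $\mu_0$ be the equilibrium with $W$ replaced by zero. Whatever the prices, $\mu_\theta\propto\mu_0e^{H_\theta}$, and $\mu_0$ depends only on $\mathcal H_t$.

Let $x\sim\mu_\theta$ be the next observation. Let $y\sim\mu_0$ be a fictitious draw, independent of $\theta$ given $\mathcal H_t$. Mutual information is at most the average divergence from any reference law. Together with Jensen's inequality and (5), this gives

$$\begin{aligned}I_{t+1}-I_t&\le\mathbb E\,\mathrm{KL}(\mu_\theta\|\mu_0)=\mathbb EH_\theta(x)-\mathbb E\log\mathbb E_{\mu_0}e^{H_\theta}\\&\le\mathbb EH_\theta(x)-\mathbb EH_\theta(y)\le\frac{I_{t+1}+K}\lambda+\frac{I_t+K}\lambda.\end{aligned}$$

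The term $I_{t+1}$ appears on both sides, reflecting the market's ability to find the groups on its own. Because $\lambda>1$, we can solve for it:

$$I_{t+1}+K\le\Lambda(I_t+K),\qquad\Lambda\equiv\frac{\lambda+1}{\lambda-1}.\tag{6}$$

Treat a draw $x$ at the final prices as observation $T+1$. Then (5) and (6) give $\mathbb EH_\theta(x)\le K\Lambda^{T+1}$.

Under a nonadaptive policy, the first $T$ observations are independent given $\theta$ and the seed. Hence $I_T$ is at most the sum of their separate informations given the seed, each of which is at most $\Lambda K$ by (6) with $t=0$. In this case, $\mathbb EH_\theta(x)\le\Lambda K(1+\Lambda T)$.

*Step 3: Ignorance is costly.* By (2) and the convexity of $f$, the policy earns on average at most

$$N\tau\big[f'(m_0)m_0-f(m_0)\big]+2\,\mathbb EH_\theta(x).$$

By Lemma 1, an informed platform can earn $F(m)$, where $m_i=m_+$ for group members and $m_i=m_-$ for the others. Both $u^\top m_1$ and $v^\top m_2$ equal $n\sqrt{\operatorname{Var}M}+O(1)$. Therefore,

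$$F(m)=N\big[\tau f'(m_0)m_0-\tau\,\mathbb Ef(M)+\beta\operatorname{Var}M\big]+O(1).$$

Subtracting and dividing by $N$ completes the proof. ∎

## 5 Policies That Attain the Bound

The policies first approximate $A$ in spectral norm and then price with the approximation. A **guess** is any $w$-bounded lift.

**Proposition 5** (Learning)**.** *Fix $a>0$ and $\delta>0$. For large $n$, $O(\log n)$ observations suffice to find a guess $\hat A$ such that, in every market, $\|A-\hat A\|\le a$ with probability at least $1-\delta$. If $a>4$, then $O(1)$ observations suffice.*

The proof is in Appendix A.2. When $a>4$, the platform uses interaction prices to cancel the effects that it already knows. If the remainder is stronger than $a$, agents coordinate on it, and a single draw has a constant chance of revealing a direction in which the guess is wrong. Weaker remainders are amplified by feeding each observed response into the next experiment.

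**Proposition 6** (Pricing with a Coarse Estimate)**.** *Fix $\delta\in(0,1/5]$ and $a\in(0,4+\delta]$. Suppose that the platform holds a guess $\hat A$ with $\|A-\hat A\|\le a$ with probability at least $1-\delta$. For large $n$, $O(1)$ further observations yield loss at most $\rho_\tau(a)+C\delta^{1/4}$, where $C$ depends only on $w$ and $B$.*

The proof is in Appendix A.3. Replacing $g$ by $\breve g$ changes the objective by at most $\rho_\tau(a)$ per agent. The modified objective is nearly concave outside a bounded number of known directions, so local measurements suffice to maximize it.

*Proof of Propositions 1–3.* We begin with the upper bounds. Proposition 6 applies in three ways:

- with $\hat A=0$ and $a=w$, after no observations;
- with $a=4+\delta$, after the $O(1)$ observations of Proposition 5;
- with $a=\delta$, after the $O(\log n)$ observations of Proposition 5.

Take $\delta$ small and use (3). Then $T_\tau=O(1)$ whenever $\varepsilon>\rho_\tau(\min\{w,4\})$, and $T_\tau=O(\log n)$ for every $\varepsilon>0$. These are all the asserted upper bounds.

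For the lower bounds, it suffices to find $(\beta,M)$ that satisfies the hypotheses of Proposition 4 and has $R_\tau(\beta,M)>\varepsilon$. This forces $T=\Omega(\log n)$ in general and $T=\Omega(n)$ without adaptation.

For welfare, take $q=1/2$. Let $m_-\downarrow0$, $m_+\uparrow1$, and $\beta\uparrow\min\{w,4\}$. Then $R_0\to\min\{w/4,1\}$.

For part 2 of Proposition 2, take $27/8<\beta<\min\{w,4\}$ and $M=1/3\pm d$ with equal probabilities. Here $f'(1/3)=3/2-\log2\in(0,1)$. Moreover, $R_1=(\beta-27/8)d^2+O(d^4)$, which is positive for small $d$. The same calculation shows that $\rho>0$.

For part 4, let $g(t)=f(t)-4t^2$. The derivative $g'$ increases near both ends of $(0,1)$, and it tends to $-\infty$ at $0$ and to $+\infty$ at $1$. Tangents taken near either end therefore lie below $g$, so $g=\breve g$ there. Hence the supremum in (4) is attained at some $m_0$. The component $(m_-,m_+)$ of $\{g>\breve g\}$ containing $m_0$ has its endpoints in $(0,1)$, and $\breve g$ is affine on it. The variable $M$ supported on these endpoints with mean $m_0$ thus has $R_1(4,M)=\rho$. Choose $\kappa$ larger than both $|f'(m_0)|$ and $4\max\{q/(1-q),(1-q)/q\}$, and let $\beta\uparrow4$. ∎

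## A Appendix: Omitted Proofs

### A.1 Measuring the Market and Correcting a Guess

Our basic experiment randomizes prices to make responses nearly linear, as with Lewbel's (2000) special regressor. Fix a guess $A'$, a profile $y\in\{0,1\}^N$, and a precision $\eta\in(0,1)$. Put $D\equiv A-A'$ and $L\equiv B+2w+\log(2/\eta)$.

A **probe** at $y$ consists of two observations with $P=0$. In the first, side 2 is pinned at $y_2$ by access fees or subsidies of size $B+w+3\log n$. Each agent $i$ on side 1 pays $(A'y)_i$ plus an independent uniform draw from $[-L,L]$. The second observation reverses the sides.

Pinning fails with probability at most $n^{-2}$ per observation. Our policies use $O(\log n)$ observations, so we treat pinning as exact, which changes all probabilities by $o(1)$.

The unpinned actions form a vector $X\in\{0,1\}^N$ with independent coordinates and

$$\mathbb EX_i=\varphi\big(b_i+(Dy)_i\big),\qquad\varphi(t)\equiv\frac1{2L}\int_{-L}^L\ell(t-p)\,dp.$$

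We have $\varphi(0)=1/2$ and $2L\varphi'(t)=\ell(t+L)-\ell(t-L)$. Hence

$$1-\eta\le2L\varphi'(t)\le1\qquad\text{for }|t|\le B+2w.\tag{A.1}$$

**Lemma A.1** (Measurement)**.** *Fix $\delta>0$. For any $m\in[0,1]^N$, $O(1)$ observations estimate $b+Am$ within distance $\delta\sqrt N$ with probability $1-O(1/n)$. The same holds for $Az$, for any $z\in[-1,1]^N$.*

*Proof.* Round the coordinates of $m$ independently to obtain $y\in\{0,1\}^N$ with mean $m$. Then $\mathbb E\|A(y-m)\|^2\le w^2$, so $\|A(y-m)\|\le\delta\sqrt N/2$ with probability $1-O(1/n)$.

Average $L(2X-\mathbf 1)$ over $k$ probes at $y$ with $A'=0$. By (A.1), each coordinate estimates $b_i+(Ay)_i$ with bias at most $\eta(B+w)$. The centered errors are independent and bounded, with variances at most $L^2/k$. By Chebyshev's inequality, their squares sum to at most $2NL^2/k$ with probability $1-O(1/n)$. Choose $\eta$ small and then $k$ large.

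To estimate $Az$, subtract the estimates at $m=(\mathbf 1\pm z)/2$. ∎

A **search** of size $k$ is a procedure that takes a guess $A'$, uses at most $k$ observations, and returns at most $k$ vectors in $[-1,1]^N$. A run of the search **refutes** $A'$ at level $c$ if it returns a vector $z$ with $\|(A-A')z\|\ge c\sqrt N$. The next lemma uses the decrement argument of Frieze and Kannan (1999).

**Lemma A.2** (Correction)**.** *Fix $c,\delta>0$ and a search of size $k=O(\log n)$. For large $n$, $O(k)$ observations produce a random guess such that a fresh run of the search refutes it at level $c$ with overall probability at most $\delta$.*

*Proof.* Start from $A'=0$ and repeat the following round $J$ times. Run the search and write $D=A-A'$. For each returned $z$, use Lemma A.1 to obtain an estimate $r$ of $Dz$ within $c\sqrt N/4$. If some estimate has $\|r\|\ge3c\sqrt N/4$, pick one such pair $(z,r)$. Replace $A'$ by the Frobenius projection of $A'+rz^\top/N$ onto the convex set of guesses.

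With probability $1-o(1)$, all estimates are accurate. On this event, every refutation triggers an update, and every update satisfies

$$\|D-rz^\top/N\|_F^2\le\|D\|_F^2-\frac{2r^\top Dz-\|r\|^2}N\le\|D\|_F^2-\frac{\|r\|^2}{3N}\le\|D\|_F^2-\frac{3c^2}{16}.$$

Projection cannot increase the distance to $A$, which is itself a guess. Since $\|A\|_F^2\le2w^2$, at most $11w^2/c^2$ rounds contain a refutation.

Output the guess held at the start of a uniformly random round. Given that guess, a fresh run has the same law as the run in that round. Its refutation probability is therefore at most $11w^2/(c^2J)+o(1)$. Take $J$ to be a large constant. ∎

### A.2 Proof of Proposition 5

It suffices to construct a search that, for some constants $c,p_0>0$, refutes $A'$ at level $c$ with probability at least $p_0$ whenever $\|A-A'\|>a$. Lemma A.2, with $\delta p_0$ in place of $\delta$, then yields the required guess. Throughout, $D\equiv A-A'$ is $\alpha$-bounded with $\alpha\equiv2w$, and $\|D\|>a$.

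**Part 1: A search of bounded size when $a>4$**

Let $\zeta\equiv\min\{a-4,1\}$ and $\omega\equiv\zeta^2/(512\alpha^2)$. Estimate $b+D\mathbf 1/2$ within $\omega\sqrt N$, and charge the estimate as the access prices $p$. Charge the interaction prices whose lift is $A'$. Observe one profile $x$ and return $s\equiv2x-\mathbf 1$.

Condition on the estimate being accurate. The law $\mu$ of $s$ is proportional to $e^\Psi$, where

$$\Psi(s)\equiv\tfrac18s^\top Ds+\tfrac12e^\top s,\qquad e\equiv b+D\mathbf 1/2-p,\qquad|e^\top s|\le\omega N.$$

Let $\upsilon$ be the uniform law on sign vectors. For any law $\nu$, the nonnegativity of $\mathrm{KL}(\mu\|\upsilon)$ and the Donsker–Varadhan inequality give

$$\mathbb E_\mu\Psi\ge\log\mathbb E_\upsilon e^\Psi\ge\mathbb E_\nu\Psi-\mathrm{KL}(\nu\|\upsilon).\tag{A.2}$$

Choose $z$ with $Dz=\|D\|z$ and $\|z\|^2=N$. The bound on the rows of $D$ gives $|z_i|\le\alpha\sqrt2/\|D\|\le\alpha$. Let $\nu$ have independent coordinates with means $tz_i$, where $t^2=\zeta/(16\alpha^2)$.

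A random sign with mean $r$ has divergence $\sum_{k\ge1}r^{2k}/(2k(2k-1))\le r^2/2+r^4$ from a fair sign. Hence (A.2) implies

$$\tfrac18\mathbb E_\mu[s^\top Ds]\ge N\Big(\frac{(4+\zeta)t^2}8-\frac{t^2}2-\alpha^2t^4-\omega\Big)=\omega N.$$

Thus $\mathbb E\|Ds\|\ge8\omega\sqrt N$. Because $\|Ds\|\le\alpha\sqrt N$ always, the search refutes $A'$ at level $4\omega$ with probability at least $4\omega/\alpha-o(1)$.

**Part 2: A search of logarithmic size for any $a>0$**

This search is a noisy power method (compare Hardt and Price, 2014) whose iterates are sign vectors. We first construct one iteration.

Fix $\Gamma\ge1$ and $\eta\in(0,1/2)$. Given a sign vector $s$, write $z\equiv Ds$. We claim that $O(1)$ observations produce a sign vector $s'$ with independent coordinates such that

$$\mathbb Es_i'=\Gamma d_iz_i,\qquad0\le d_i\le1,\qquad d_i\ge1-2\eta\ \text{ whenever }\Gamma|z_i|\le\tfrac12.\tag{A.3}$$

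Make $k$ probes of precision $\eta$ at each of $(\mathbf 1+s)/2$ and $(\mathbf 1-s)/2$. Let $S_i$ be the difference between agent $i$'s two participation counts. Put $Q\equiv k/(2L\Gamma)$, and let $\psi(S)$ be $S/Q$ truncated to $[-1,1]$. Draw each $s_i'$ independently with mean $\psi(S_i)$.

Let $r_+$ and $r_-$ be agent $i$'s participation probabilities in the two probes. By (A.1), $r_+-r_-$ equals $z_i/(2L)$ times a factor in $[1-\eta,1]$. With independent binomials, define

$$\chi(r)\equiv\mathbb E\,\psi\big(\mathrm{Bin}(k,r)-\mathrm{Bin}(k,r_-)\big).$$

Then $\mathbb Es_i'=\chi(r_+)$, and $\chi(r_-)=0$ by symmetry. Moreover,

$$\chi'(r)=k\,\mathbb E[\psi(U+1)-\psi(U)],\qquad U\sim\mathrm{Bin}(k-1,r)-\mathrm{Bin}(k,r_-).$$

The bracket lies in $[0,1/Q]$, and it equals $1/Q$ when $|U|\le Q-1$. Suppose that $\Gamma|z_i|\le1/2$ and that $r$ lies between $r_-$ and $r_+$. Then $|\mathbb EU|\le Q/2+1$ and $\operatorname{Var}U\le k/2$. For a large constant $k$, Chebyshev's inequality gives $\mathbb P(|U|\le Q-1)\ge1-\eta$. Integrating $\chi'$ proves (A.3).

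The search draws a uniform sign vector $s^0$, iterates this construction $t_*\equiv\lceil\log n\rceil$ times, and returns all iterates. Put $z^t\equiv Ds^t$. By (A.3),

$$z^{t+1}=\Gamma D(z^t+e^t)+\xi^{t+1},\qquad\xi^{t+1}\equiv D\big(s^{t+1}-\mathbb E[s^{t+1}\mid s^t]\big).\tag{A.4}$$

Here $\|z^t+e^t\|\le\|z^t\|$ always, and $\|e^t\|\le2\eta\|z^t\|$ if $\Gamma\|z^t\|_\infty\le1/2$. Set $\xi^0\equiv z^0$. Conditional independence gives $\mathbb E\|\xi^t\|^2\le2\alpha^2$ for all $t$.

At most $8\alpha^2/a^2$ eigenvalues of $D$ exceed $a/2$ in modulus. Hence $(a/2,a)$ contains an interval $(\lambda,\lambda+\gamma)$ that is free of eigenvalue moduli, where $\gamma\equiv a/(2+16\alpha^2/a^2)$. Let $\Pi$ project onto the eigenspaces with modulus at least $\lambda+\gamma$. Define

$$\Phi(z)\equiv K\|\Pi z\|-\|z-\Pi z\|,\qquad K\equiv(16\alpha+2)/a\ge1.$$

The function $\Phi$ is $2K$-Lipschitz and positively homogeneous, and $\Phi(Dz)\ge\lambda\Phi(z)+\gamma K\|\Pi z\|$. If $\Phi(z)\ge0$, then $\|z\|\le2K\|\Pi z\|$.

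Choose $\eta\equiv\gamma/(8K\alpha)$ and write $\Gamma_0\equiv\Gamma a/2$. Suppose that $\Phi(z^t)\ge0$ and $\Gamma\|z^t\|_\infty\le1/2$. Then the term $\Gamma De^t$ in (A.4) lowers $\Phi$ by at most $\Gamma\gamma K\|\Pi z^t\|$, so

$$\Phi(z^{t+1})\ge\Gamma_0\Phi(z^t)-2K\|\xi^{t+1}\|.\tag{A.5}$$

Consider three events.

- *The start is favorable: $\Phi(z^0)\ge1$.* By the Paley–Zygmund inequality, the component of $s^0$ along a leading unit eigenvector exceeds $1/2$ in modulus with probability at least $3/16$. In that case, $\|\Pi z^0\|\ge a/2$. By Markov's inequality, $\|z^0\|\le8\alpha$ with probability at least $31/32$. The event thus has probability at least $5/32$.
- *The accumulated noise is small: $\sum_{t=1}^{t_*}2K\Gamma_0^{-t}\|\xi^t\|\le1/2$.* By Markov's inequality, this has probability at least $31/32$ if $\Gamma$ is a large enough constant. We also require $\Gamma_0\ge3$.
- *The noise is spread out: $\|\xi^t\|_\infty\le1/(4\Gamma)$ for all $t\le t_*$.* By Hoeffding's inequality and a union bound, this has probability $1-o(1)$.

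All three hold with probability at least $1/8-o(1)$. Suppose that they do, and that $\|z^t\|<\sqrt n/(4\alpha\Gamma^2)$ for all $t\le t_*$. Then (A.4) and the bound on the rows of $D$ give $\Gamma\|z^t\|_\infty\le1/2$ for all $t\le t_*$. Induction on (A.5) yields $\Phi(z^t)\ge\Gamma_0^t/2$. Hence $K\|z^{t_*}\|\ge n/2$, a contradiction for large $n$.

The search therefore refutes $A'$ at level $1/(4\sqrt2\alpha\Gamma^2)$ with probability at least $1/8-o(1)$. Its tuning constants depend only on $a$, $w$, and $B$. ∎

### A.3 Proof of Proposition 6

Below, $C$ denotes constants that depend only on $w$ and $B$. Use Lemma A.1 to obtain $\hat b$ with $\|\hat b-b\|\le\delta\sqrt N$, and truncate its entries to $[-B,B]$. Until the final paragraph, assume that this estimate is accurate and that $\|A-\hat A\|\le a$.

**Part 1: Choosing participation probabilities**

Let $\mathcal Q\equiv[\delta,1-\delta]^N$. Because $\delta\le1/5$, the function $f$ decreases on $(0,\delta]$ and increases on $[1-\delta,1)$. Truncating any $m$ to $\mathcal Q$ therefore lowers $F$ by at most $C\delta N$.

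With $g$ and $\breve g$ as in (4), define

$$G(m)\equiv\sum_i\breve g(m_i)\qquad\text{and}\qquad\bar F(m)\equiv b^\top m+m^\top Am-a\|m\|^2-G(m).$$

The function $G$ is convex, and (4) gives

$$F\le\bar F\le F+\rho_\tau(a)N.\tag{A.6}$$

At most $2w^2/\delta^2$ eigenvalues of $\hat A$ exceed $\delta$ in modulus. The projection of $\mathcal Q$ onto their eigenspaces lies in a ball of radius $\sqrt N$. Cover this ball by $O(1)$ closed cubes of diameter $\delta\sqrt N$. Call their nonempty preimages in $\mathcal Q$ **cells**. Cells are compact and convex. The difference $d$ of two points in one cell satisfies

$$d^\top Ad-a\|d\|^2\le d^\top\hat Ad\le(w\delta^2+\delta)N.\tag{A.7}$$

Consider the following search, which uses no observations. Given a guess $A'$, it returns one maximizer in each cell of the function $\bar F$ computed with $(A',\hat b)$ in place of $(A,b)$. By Lemma A.2, $O(1)$ observations produce a guess $A'$ such that, with probability at least $1-\delta$, every returned point $z$ satisfies

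$$\|(A-A')z\|\le\delta\sqrt N.\tag{A.8}$$

Assume that (A.8) holds. Let $z$ be a returned point, and let $z+d$ lie in its cell. The optimality of $z$ along the segment to $z+d$ and the convexity of $G$ imply

$$(\hat b+2A'z-2az)^\top d\le G(z+d)-G(z).$$

Together with (A.7) and (A.8), this gives

$$\bar F(z+d)-\bar F(z)\le\big(b-\hat b+2(A-A')z\big)^\top d+d^\top Ad-a\|d\|^2\le C\delta N.$$

Some returned point therefore maximizes $\bar F$ on $\mathcal Q$ up to $C\delta N$.

Let $m$ be the returned point at which $F$, computed with $(A',\hat b)$, is largest. At returned points, this computation errs by at most $2\delta N$. Hence, by (A.6),

$$F(m)\ge\sup F-\big(\rho_\tau(a)+C\delta\big)N.\tag{A.9}$$

**Part 2: Implementing them**

Post the interaction prices whose lift is $\hat A$, and post the access prices

$$p=\hat b+(A'-\hat A)m-\operatorname{logit}m.$$

Write $D\equiv A-\hat A$ and $d\equiv\pi-m$. In the resulting equilibrium,

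$$h-\operatorname{logit}m=Dd+r,\qquad r\equiv D(x-\pi)+b-\hat b+(A-A')m.\tag{A.10}$$

By Lemma 1 and (A.8), $\mathbb E\|r\|\le3\delta\sqrt N$ for large $n$.

Because $\|D\|$ may slightly exceed $4$, a contraction argument is unavailable. We use the curvature of the logit instead. Its derivative at $t$ is at least $4+16(t-1/2)^2$. Integrating between $m_i$ and $\pi_i$ gives

$$d_i(h_i-\operatorname{logit}m_i)\ge4d_i^2+\tfrac43d_i^4.$$

Sum over $i$ and apply (A.10):

$$4\|d\|^2+\tfrac43\sum_id_i^4\le(4+\delta)\|d\|^2+\sqrt N\|r\|.$$

Since $\|d\|^2\le N$, it follows that $\mathbb E\sum_id_i^4\le3\delta N$. Hence $\mathbb E\|d\|\le(3\delta)^{1/4}\sqrt N$ and, by (A.10),

$$\mathbb E\|h-\operatorname{logit}m\|\le C\delta^{1/4}\sqrt N.$$

Both $\ell(t)$ and $f(\ell(t))=t\ell(t)$ have bounded derivatives, so $h\mapsto F(\ell(h))$ is $C\sqrt N$-Lipschitz. Thus $\mathbb EF(\pi)\ge F(m)-C\delta^{1/4}N$. By (A.9) and Lemma 1, the posted prices lose at most $\rho_\tau(a)+C\delta^{1/4}$ per agent for large $n$.

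Finally, the events assumed above fail with probability at most $2\delta+o(1)$. Even then, $m\in\mathcal Q$, the entries of $\hat b$ are bounded by $B$, and $\hat A$ and $A'$ are guesses. Therefore $|f(\pi_i)|\le|h_i|\le C\log(1/\delta)$, and the loss per agent is at most $C\log(1/\delta)$. Failures add at most $C\delta\log(1/\delta)\le C\delta^{1/4}$ to the expected loss. ∎
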